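# Sharp dependence on the input density in Sobolev classification by networks with fixed hidden parameters

Claude

*Autonomous unpublished manuscript*

Dear editor,

A shallow network whose hidden parameters are assigned in advance can be trained by convex optimization. Following the regression analysis of [2], Yu et al. [1] trained such a network with the hinge loss on $m$ samples in dimension $d\ge2$. For Sobolev smoothness $0<r\le(d+1)/2$, they stated that, with confidence $1-\theta$, the excess misclassification error is at most

$$CD_{\rho_X}(m/\log m)^{-\frac r{2r+d}}\log\frac4\theta ,\tag{1}$$

where $D_{\rho_X}$ is the $L^2$ norm of the input density $p$.

The order $m^{-r/(2r+d)}$ is classical for bounded densities [3, 4]. Adaptive partitions attain it up to a logarithm on Besov classes of continuous functions [5]. The approximation order of fixed step-like neurons is known for $r\le(d+1)/2$ [6–8], and on the sphere it saturates there for antipodally quasi-uniform parameters [9]. Smooth activations with other parameter sets are treated in [10, 11]. These results do not determine how the classification error depends on an unbounded density. Hinge minimization is known to fail for noisy halfspaces [12], but that example does not concern growing networks.

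This letter determines the dependence on $p$. The relevant quantity is $\|p\|_\kappa$, where

$$\kappa=\frac{2(d+r)}{d+4r}\in(1/2,2).$$

We prove three results.

- For $p\in L^2$ and $r<d(d+1)/(d-1)$, a network of the same form and suitable width, trained by a hinge loss with estimated labels and margins, attains the asymptotic minimax risk of each individual $p$. The constant factor lost does not depend on $p$.
- For $r<d/2$, the order $m^{-r/(2r+d)}$ is attainable by some classifier if and only if $p\in L^\kappa$.
- The training rule of [1] has to be changed. For the Heaviside network specified below and every $r>0$, its worst-case error is polynomially larger than (1). For $r<3/2$ we find its exact order.

**The proposed model.** Let $X=\mathbb B^d$ be the open unit ball, and let $(x_i,y_i)_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$. The marginal $\rho_X$ has density $p$, extended by zero. Put $s=(d+1)/2$, $\bar r=\min\{r,s\}$ and $H=\mathbf 1_{[0,\infty)}$. The hypothesis space is

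$$\mathcal H=\operatorname{span}\{\sigma(K(\alpha_j\cdot x-b_k)):j\le n,\ k\le\ell\},\qquad b_k=-2+\frac{4k-3}{\ell}.$$

The interval of the equally spaced thresholds is left open in [1], and we fix it as above. We assume that

$$\min_{j\ne j'}|\alpha_j-\alpha_{j'}|\ge\frac{c_*}\ell,\qquad \max_{\alpha\in\mathbb S^{d-1}}\min_j|\alpha-\alpha_j|\le\frac{C_*}\ell,\qquad \sup_{|t|\ge1/\ell}|\sigma(Kt)-H(t)|\le\frac1\ell,\tag{2}$$

where $\alpha_j\in\mathbb S^{d-1}$ and $\sigma$ is bounded and measurable. Minimal Riesz $\tau$-energy points with $\tau>d-1$ and $n\sim\ell^{d-1}$ satisfy the first two conditions [13]. The third holds for every bounded sigmoid once $K$ is large, and it follows from conditions (8) and (9) of [1]. We write $N=n\ell\le C\ell^d$.

The estimator of [1] is a minimizer $f_D\in\mathcal H$ of $\sum_i(1-y_if(x_i))_+$. Our estimator $\hat f$ uses four blocks of $m_0=[m/4]$ samples and a parameter $\lambda>0$. Let $\pi t=\max\{-1,\min\{t,1\}\}$, $\operatorname{sign}0=1$ and $\nu=(d+4r)/3$.

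1. For each dyadic subcube $Q$ of $Q_0=[-1,1)^d$, with side $e_Q$, put $t_Q=|Q|(\lambda/e_Q)^\nu$. Call $Q$ *heavy* if $Q=Q_0$ or if it contains at least $\max\{m_0t_Q,2\}$ inputs of the first block. Otherwise call it *light*. Almost surely there are finitely many heavy cubes. Let $C_Q$ be the set of points whose smallest heavy cube is $Q$.

2. On each $C_Q$, set $z=\pi\hat P$, where $\hat P$ minimizes
$$\max_q\Big|\sum_{x_i\in C_Q}(y_i-\pi P(x_i))\operatorname{sign}q(x_i)\Big|$$
on the second block. Here $P$ and $q$ range over polynomials of degree at most $r$.

3. On the third block, with $z_i=z(x_i)$, solve
$$f_\lambda\in\arg\min_{f\in\mathcal H}\sum_i\big(|z_i|-\operatorname{sign}(z_i)f(x_i)\big)_+ .\tag{3}$$

4. Among the $f_\lambda$ with $\lambda=2^{-k}$, $0\le k\le\log_2m$, let $\hat f$ have the fewest classification errors on the fourth block.

Problem (3) is a linear program of the same form as that of [1]. For fixed $d$ and $r$, Step 2 reduces to polynomially many linear programs per cell. The procedure uses no knowledge of $p$ or $\theta$. Step 1 draws on measure-adapted partitions [14] and on the cell-wise variance bounds of [15]. Step 2 is Yatracos's minimum distance method [16].

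**Theoretical behaviors.** As in [2], $f_\rho(x)=\mathbf E[y|x]$ is the regression function; the symbol is not defined in [1]. With $f_c=\operatorname{sign}f_\rho$ and $\mathcal R$ the misclassification error, write

$$\operatorname{Ex}(f)=\mathcal R(\operatorname{sign}f)-\mathcal R(f_c)=\int_{\{\operatorname{sign}f\ne f_c\}}|f_\rho|\,d\rho_X .$$

Fix $r,\Lambda>0$, and let $\mathcal F=\{f:\|f\|_{W_2^r(X)}\le\Lambda,\ |f|\le1\}$. The distortion $D_{\rho_X}$ is the norm of the identity $L^2(X)\to L^1_{\rho_X}$, which equals $\|p\|_2$. On $Q_0$ define

$$p^*(x)=\sup_{Q\ni x}\frac{\rho_X(Q)}{|Q|},\qquad B(g)=\|g\|_\kappa^{\frac{d+r}{d+2r}},$$

where the supremum is over dyadic cubes. Unless stated otherwise, $c$ and $C$ depend only on $d,r,\Lambda,c_*,C_*$ and $\|\sigma\|_\infty$.

**Theorem 1.** Assume (2), $f_\rho\in\mathcal F$, $D_{\rho_X}<\infty$ and $m\ge8$. For every $0<\theta<1$, with confidence at least $1-\theta$,

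$$\operatorname{Ex}(\hat f)\le C\left\{B(p^*)\,m^{-\frac r{2r+d}}+D_{\rho_X}\ell^{-\bar r}+\frac{\ell^d\log(m/\theta)}m+\log m\sqrt{\frac{\log(4/\theta)}m}\right\}.\tag{4}$$

Moreover,

$$B(p^*)\le C\begin{cases}D_{\rho_X}^{(d-2r)/(d+2r)},&r<d/2,\\ \log^{3/4}(2+D_{\rho_X}),&r=d/2,\\ 1,&r>d/2.\end{cases}\tag{5}$$

In particular, if $r<d(d+1)/(d-1)$ and $\ell=[m^{1/(d+\bar r)}]$, then for each fixed $p\in L^2$,

$$\limsup_{m\to\infty}m^{\frac r{2r+d}}\sup_{f_\rho\in\mathcal F}\mathbf E\operatorname{Ex}(\hat f)\le CB(p).\tag{6}$$

With the parameters of [1], namely $r\le s$ and $\ell=[m^{1/(2r+d)}]$, the bound (4) is $CD_{\rho_X}m^{-r/(2r+d)}$ plus terms of lower order in $m$. Both logarithms in (1) thus leave the leading term. With the larger width used in (6), the admissible range of $r$ more than doubles, and the factor $B(p)$ is optimal by the next theorem.

Let $e_m(p)=\inf\sup_{f_\rho\in\mathcal F}\mathbf E\operatorname{Ex}$, where the infimum is over all learning rules, including those that know $p$.

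**Theorem 2.** For every $r>0$ and every density $p$ on $X$,

$$\liminf_{m\to\infty}m^{\frac r{2r+d}}e_m(p)\ge cB(p),$$

where $B(p)=\infty$ is allowed. If $\|p^*\|_\kappa<\infty$, then the upper limit is at most $CB(p)$. Here $c$ and $C$ depend only on $d,r,\Lambda$. Consequently, $e_m(p)=O(m^{-r/(2r+d)})$ holds for every $p$ when $r>d/2$, and it holds if and only if $p\in L^\kappa$ when $r<d/2$.

The upper bound in Theorem 2 is attained by $\operatorname{sign}z$. Theorem 1 transfers it to the network under the assumptions of (6). We now turn to the estimator of [1].

**Theorem 3.** Assume (2), $\sigma=H$ and $\ell=[m^{1/(2r+d)}]$. Fix $D_0>|X|^{-1/2}$ and put

$$\gamma=\frac r{2r+d}\cdot\frac{d+1}{2r+d+1}.$$

(i) For every $r>0$ and all large $m$, there is a distribution with $f_\rho\in\mathcal F$ and $D_{\rho_X}\le D_0$ such that, with probability tending to one, $f_D\equiv1$ is the unique hinge minimizer and $\operatorname{Ex}(f_D)\ge cm^{-\gamma}$. Here $c$ also depends on $D_0$.

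(ii) If $r<3/2$, then $\mathbf E\operatorname{Ex}(f_D)\le CD_{\rho_X}m^{-\gamma}$ whenever $f_\rho\in\mathcal F$.

The value $|X|^{-1/2}$ is the smallest possible distortion, and $H$ meets the activation assumptions of [1]. Hence (1) is false for $f_D$ on this network if its constant is uniform over $f_\rho\in\mathcal F$ and $D_{\rho_X}\le D_0$. The distribution in (i) depends on $m$, so we make no claim about constants that depend arbitrarily on $\rho$.

**Conclusion.** For $r\ne d/2$, the asymptotic minimax risk of Sobolev classification is determined, up to constants, by $\|p\|_\kappa$. For $p\in L^2$ and $r<d(d+1)/(d-1)$, a network with fixed hidden parameters attains this risk once the hinge margins are estimated from the data. With unit margins, the Heaviside network of the width used in [1] loses a power of $m$ in the worst case. Its exact order for $r\ge3/2$ remains open. The proofs are given in Appendixes A–E.

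## Appendix A. Approximation by the fixed hidden layer

The following $L^2$ estimate is essentially known [2, 6–8]. We give a proof by the lifting idea of [6, 7], because we need our parameter set and a uniform bound.

**Lemma 1.** Under (2), for every $r>0$ and $g\in W_2^r(X)$ there is $f\in\mathcal H$ with

$$\|f-g\|_{L^2(X)}\le C\ell^{-\bar r}\|g\|_{W_2^r},\qquad \|f\|_\infty\le C\ell^s\|g\|_{W_2^r}.$$

*Proof.* For bounded $\ell$, take $f=0$. For large $\ell$, it suffices to treat $r=s$ and to show that the absolute outer weights sum to at most $C\|g\|_{W_2^s}$. Indeed, for $r<s$ we apply that case to the truncation of an extension of $g$ to frequencies at most $\ell$. This truncation has error at most $C\ell^{-r}\|g\|_{W_2^r}$ and $W_2^s$ norm at most $C\ell^{s-r}\|g\|_{W_2^r}$.

Let $\|g\|_{W_2^s}=1$, and extend $g$ to $G$ supported in $2\mathbb B^d$ with $\|G\|_{H^s}\le C$. By [17] and the covering condition in (2), there are weights $\omega_j\ge0$ such that the quadrature at the $\alpha_j$ is exact for spherical polynomials of some degree $M\asymp\ell$. Applying it to the square of the reproducing kernel of degree $[M/2]$ gives $\omega_j\le C\ell^{1-d}$.

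Choose $R=c\ell$ with $c$ small. By Taylor's formula, the quadrature error for $\alpha\mapsto e^{i\xi\alpha\cdot v}$ is at most $C2^{-M}$ when $|\xi|\le R$ and $|v|\le4$. Define the real functions

$$q_j(t)=\frac1{2(2\pi)^d}\int_{-R}^R\widehat G(\xi\alpha_j)e^{i\xi t}|\xi|^{d-1}d\xi .$$

Both $\widehat G(\xi\alpha)e^{i\xi\alpha\cdot x}$, for $x\in X$, and $|\widehat G(\xi\alpha)|^2$ are superpositions of these exponentials with bounded total mass. Polar coordinates and Plancherel's theorem therefore give

$$\Big\|g-\sum_j\omega_jq_j(\alpha_j\cdot x)\Big\|_{L^2(X)}\le C\ell^{-s},\qquad\sum_j\omega_j\|q_j\|_{H^1(\mathbb R)}^2\le C .$$

Put $a_{j1}=q_j(b_1)$ and $a_{jk}=q_j(b_k)-q_j(b_{k-1})$ for $k\ge2$. Then

$$\sum_k|a_{jk}|\le C\|q_j\|_{H^1},\qquad \sum_{k\ge2}a_{jk}^2\le C\ell^{-1}\|q_j\|_{H^1}^2.$$

Let $e_j(t)=q_j(t)-\sum_ka_{jk}\sigma(K(t-b_k))$ on $[-1,1]$, and let $e_j=0$ elsewhere. For $\sigma=H$, this is the error of piecewise constant interpolation, so $\|e_j\|_2\le C\ell^{-1}\|q_j\|_{H^1}$. The same bound holds for general $\sigma$: use boundedness on the disjoint intervals $|t-b_k|<1/\ell$, and use (2) for the remaining terms.

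Let $E(x)=\chi(x)\sum_j\omega_je_j(\alpha_j\cdot x)$, where $\chi\in C_c^\infty$ equals one on $X$. Put

$$w(\zeta)=\big(\ell^{-1}+(1+|\zeta|)^{-1}\big)^{d-1}.$$

By separation, the lines $\mathbb R\alpha_j$ that meet the unit ball centered at $\zeta$ have total weight at most $Cw(\zeta)$. Since $\hat\chi$ decays rapidly,

$$\sum_j\omega_j\int|\hat\chi(\zeta-\xi\alpha_j)|\,d\xi\le Cw(\zeta).$$

Apply Cauchy–Schwarz to $\widehat E(\zeta)=(2\pi)^{-1}\sum_j\omega_j\int\hat\chi(\zeta-\xi\alpha_j)\hat e_j(\xi)\,d\xi$ and integrate in $\zeta$. This gives

$$\int\frac{|\widehat E(\zeta)|^2}{w(\zeta)}\,d\zeta\le C\sum_j\omega_j\|e_j\|_2^2\le C\ell^{-2}.$$

Split $E$ at frequency $\eta\ell$, with $0<\eta<1$. The low part has $H^s$ norm at most $C(\eta+1/\ell)$, and the high part has $L^2$ norm at most $C_\eta\ell^{-s}$. Fixing $\eta$ small, we obtain on $X$

$$g=f_1+g_1+v_1,\qquad\|g_1\|_{W_2^s}\le\tfrac12,\qquad\|v_1\|_2\le C\ell^{-s},$$

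where $f_1\in\mathcal H$ has absolute outer weights summing to at most $C$. Repeat the construction with $g_1$ and sum the geometric series. ∎

## Appendix B. The estimated labels and margins

Put $\beta_Q=(\lambda/e_Q)^\nu$, $u_Q=\rho_X(Q)/t_Q$ and $\psi(u)=\min\{u^{1/2},u^2\}$. Define

$$S(\lambda)=\sum_Q|Q|\beta_Q^\kappa\psi(u_Q).$$

Since $\kappa=\frac12+\frac d{2\nu}=2-\frac{2r}\nu$, we have

$$\sqrt{t_Q}=\lambda^{-d/2}|Q|\beta_Q^\kappa,\qquad t_Q^2e_Q^{2r-d}=\lambda^{2r}|Q|\beta_Q^\kappa.\tag{7}$$

These identities let the single sum $S$ control both variance and bias.

**Lemma 2.** We have $S(\lambda)\le C\int(p^*)^\kappa$. If this integral is finite, then $\limsup_{\lambda\to0}S(\lambda)\le C\int p^\kappa$.

*Proof.* Let $p_j(x)$ be the average of $p$ on the cube of generation $j$ containing $x$, and let $\beta_j$ be the value of $\beta_Q$ in that generation. Then $S=\int\sum_j\beta_j^\kappa\psi(p_j/\beta_j)$. The $\beta_j$ form a geometric sequence and $1/2<\kappa<2$, so $\sum_j\beta_j^\kappa\psi(M/\beta_j)\le CM^\kappa$ for all $M\ge0$. This proves the first claim.

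For fixed $J$, the terms with $j<J$ tend to zero with $\lambda$. The others contribute at most $C\int(\sup_{j\ge J}p_j)^\kappa$. As $J\to\infty$, this tends to $C\int p^\kappa$ by Lebesgue differentiation and dominated convergence. ∎

**Lemma 3.** Let $f_\rho\in\mathcal F$ and $U=\lambda^rS^{1/2}+m^{-1/2}(\lambda^{-d/2}S+1)$. Then $\mathbf E\|z-f_\rho\|_{L^1_{\rho_X}}\le CU$. If $D_{\rho_X}\le m$, then with confidence $1-\theta$,

$$\|z-f_\rho\|_{L^1_{\rho_X}}\le C\big(U+\log m\sqrt{\log(4/\theta)/m}\big).$$

*Proof.* Extend $f_\rho$ to $F\in H^r(\mathbb R^d)$. Let $P_Q$ be the $L^2(Q)$ projection of $F$ onto polynomials of degree at most $r$. For $Q\ne Q_0$ with parent $Q'$, put $c_Q=\|P_Q-P_{Q'}\|_{L^\infty(Q)}$.

Let $\omega$ be the $L^2$ modulus of smoothness of $F$ of order $[r]+1$. Whitney's inequality gives $\sum_{e_Q=h}\|F-P_Q\|_{L^2(Q)}^2\le C\omega(h)^2$, and $\sum_j2^{2jr}\omega(2^{-j})^2\le C\|F\|_{H^r}^2$; see [18]. Equivalence of norms on polynomials then gives

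$$\sum_Qc_Q^2e_Q^{d-2r}\le C .$$

*Bias.* For almost every $x$, $P_Q(x)\to F(x)$ as $Q$ shrinks to $x$. If $x\in C_Q$, every smaller cube containing $x$ is light. If one of those cubes has $u>2$, bound $|f_\rho-\pi P_Q|(x)$ by $2$. Otherwise use the telescoping series. Thus

$$\sum_{Q\text{ heavy}}\int_{C_Q}|f_\rho-\pi P_Q|\,d\rho_X\le\sum_{Q\ne Q_0,\ u_Q\le2}c_Q\rho_X(Q)+2\sum_{Q\text{ light},\ u_Q>2}\rho_X(Q).\tag{8}$$

By Cauchy–Schwarz and (7), the first sum on the right is at most $C\lambda^rS^{1/2}$.

*Fit on one cell.* Condition on the first block. Let $Z_Q$ be the supremum, over $P$ and $q$, of the absolute difference between the second-block mean and the expectation of

$$(y-\pi P(x))\operatorname{sign}q(x)\,\mathbf 1_{C_Q}(x).$$

These functions are products of two bounded VC-type classes of fixed dimension and have envelope $2\mathbf 1_{C_Q}$. The uniform entropy maximal inequality [19, Theorem 2.14.1] gives $\mathbf EZ_Q\le C\sqrt{\rho_X(Q)/m_0}$.

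Put $\Delta(P)=\sup_q|\int_{C_Q}(f_\rho-\pi P)\operatorname{sign}q\,d\rho_X|$. Step 2 gives $\Delta(\hat P)\le\Delta(P_Q)+2Z_Q$. Since $\pi$ is monotone, testing with $q=\hat P-P_Q$ gives

$$\int_{C_Q}|\pi\hat P-\pi P_Q|\,d\rho_X\le\Delta(\hat P)+\Delta(P_Q).$$

Therefore

$$\int_{C_Q}|z-f_\rho|\,d\rho_X\le3\int_{C_Q}|f_\rho-\pi P_Q|\,d\rho_X+2Z_Q.\tag{9}$$

*The random partition.* Let $m_Q$ be the first-block count in $Q$. Put $\mu_Q=m_0\rho_X(Q)$ and $\tau_Q=\max\{m_0t_Q,2\}$, and define

$$g_Q(k)=\begin{cases}\sqrt{\mu_Q}\min\{1,2k(k-1)/\tau_Q^2\},&u_Q\le2,\\ \sqrt{\mu_Q}+|k-\mu_Q|\mathbf 1_{\{\mu_Q\ge4\}},&u_Q>2,\end{cases}\qquad Y=\frac1{m_0}\sum_Qg_Q(m_Q).$$

If $Q\neq Q_0$ is heavy, then $\sqrt{\mu_Q}\le g_Q(m_Q)$. If $Q$ is light and $u_Q>2$, then either $\mu_Q<4$ or $m_Q<\mu_Q/2$. In both cases $\mu_Q\le2g_Q(m_Q)$. Combining (8) and (9), with $Z=\sum_{Q\text{ heavy}}Z_Q$, we get

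$$\|z-f_\rho\|_{L^1_{\rho_X}}\le C(\lambda^rS^{1/2}+Y+Z),\qquad\mathbf E[Z\mid\text{first block}]\le C(Y+m^{-1/2}).$$

We have $\mathbf Em_Q(m_Q-1)\le\mu_Q^2$ and $\mathbf E|m_Q-\mu_Q|\le\sqrt{\mu_Q}$. Hence $\mathbf Eg_Q(m_Q)\le C\sqrt{m_0t_Q}\,\psi(u_Q)$. By (7), $\mathbf EY\le Cm^{-1/2}\lambda^{-d/2}S$, which proves the bound in expectation.

*Concentration.* Changing one second-block sample changes $Z$ by at most $C/m$. On the nonnegative integers, $g_Q$ is $4\min\{1,\sqrt{\mu_Q}\}$-Lipschitz; for $u_Q\le2$ this uses $\mu_Q\le2\tau_Q$ and $\tau_Q\ge2$. If $D_{\rho_X}\le m$, then $\mu_Q\le m^2|Q|^{1/2}$. Summing along the cubes containing the old or the new input shows that changing one first-block sample changes $Y$ by at most $C\log m/m$. Apply McDiarmid's inequality to $Y$, and conditionally to $Z$. ∎

## Appendix C. Proof of Theorem 1

If $\ell^d\ge m$ or $D_{\rho_X}>m$, the second or third term makes (4) trivial. We exclude these cases.

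Fix $\lambda$ and condition on $z$. Put $W(f)=\int_{\{\operatorname{sign}f\ne\operatorname{sign}z\}}|z|\,d\rho_X$, and let $W_m(f)$ be its third-block empirical version. Distinguishing whether $\operatorname{sign}z=f_c$ gives

$$\operatorname{Ex}(f)\le W(f)+\|z-f_\rho\|_{L^1_{\rho_X}}.\tag{10}$$

The sets $E=\{|z|>t,\ \operatorname{sign}f\ne\operatorname{sign}z\}$, for $t\in[0,1]$ and $f\in\mathcal H$, have at most $(k+1)^{N+1}$ traces on $k$ points. The relative Vapnik–Chervonenkis inequality [20, Theorem 5.1] shows that, with confidence $1-\theta/4$, every such set has $\rho_X$-measure at most twice its empirical measure plus $C(N\log m+\log(4/\theta))/m$. Integrating over $t$, we obtain

$$W(f)\le2W_m(f)+C\ell^d\log(m/\theta)/m\qquad(f\in\mathcal H).\tag{11}$$

For all real $a$ and $t$,

$$|a|\mathbf 1_{\{\operatorname{sign}t\ne\operatorname{sign}a\}}\le(|a|-\operatorname{sign}(a)t)_+\le|a-t|.$$

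Let $g\in\mathcal H$ be the approximant of $f_\rho$ from Lemma 1. By (3) and Bernstein's inequality, with confidence $1-\theta/4$,

$$W_m(f_\lambda)\le\frac1{m_0}\sum_i|z_i-g(x_i)|\le2\|z-f_\rho\|_{L^1_{\rho_X}}+CD_{\rho_X}\ell^{-\bar r}+\frac{C\ell^s\log(4/\theta)}m.\tag{12}$$

Put $I=\int(p^*)^\kappa\ge c$ and $\lambda_*=(I/m)^{1/(2r+d)}$. Then

$$\lambda_*^rI^{1/2}=m^{-1/2}\lambda_*^{-d/2}I=B(p^*)m^{-r/(2r+d)}.$$

If $\lambda_*>1$, then (4) is trivial. Otherwise some grid value $\lambda$ is within a constant factor of $\lambda_*$. For this value, Lemmas 2 and 3 together with (10)–(12) give (4) for $f_\lambda$, with confidence $1-3\theta/4$. By Hoeffding's inequality and a union bound, Step 4 adds at most $C\sqrt{\log(4\log m/\theta)/m}$, with confidence $1-\theta/4$. This proves (4).

For (5), suppose first that $r<d/2$. Then $1<\kappa<2$, and the maximal theorem and Hölder's inequality give

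$$\|p^*\|_\kappa\le C\|p\|_\kappa\le C\|p\|_2^{(d-2r)/(d+r)}.$$

For $r\ge d/2$ we have $\kappa\le1$. Integrating the bound $|\{p^*>t\}|\le\min\{2^d,1/t,4D_{\rho_X}^2/t^2\}$ gives $I\le C$ if $\kappa<1$, and $I\le C\log(2+D_{\rho_X})$ if $\kappa=1$.

For fixed $p$ and large $m$, the second part of Lemma 2 allows us to take $I=\int p^\kappa$ above. Thus (4) holds with $B(p)$ in place of $B(p^*)$. With $\ell=[m^{1/(d+\bar r)}]$, its second and third terms have order $m^{-\bar r/(d+\bar r)}$ up to a logarithm. The inequality $\bar r/(d+\bar r)>r/(2r+d)$ holds exactly when $r<d(d+1)/(d-1)$. Integrating the tail bound gives (6). ∎

## Appendix D. Proof of Theorem 2

Since $\operatorname{Ex}(z)\le\|z-f_\rho\|_{L^1_{\rho_X}}$, the upper bound follows from Lemmas 2 and 3 with $\lambda=(\int p^\kappa/m)^{1/(2r+d)}$. The maximal inequalities of Appendix C show that $\|p^*\|_\kappa<\infty$ for every $p$ if $\kappa<1$, and for every $p\in L^\kappa$ if $\kappa>1$. It remains to prove the lower bound.

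Write $\bar p_Q=\rho_X(Q)/|Q|$. Call a dyadic cube $Q\subset X$ *good* if $\bar p_Q>0$ and $\int_Q|p-\bar p_Q|\le2^{-d-2}\rho_X(Q)$. Let $I_J=\sum|Q|\bar p_Q^\kappa$, summed over the good cubes of generation $J$. By Lebesgue differentiation and Fatou's lemma, $\liminf_JI_J\ge\int p^\kappa$.

Fix $J$ with $I_J>0$, and put $\lambda=(I_J/m)^{1/(2r+d)}$. For large $m$, divide each good $Q$ into equal cubes $R$ of side $h_Q\asymp\lambda\bar p_Q^{-1/\nu}$. By Markov's inequality, at least half of them satisfy $\int_R|p-\bar p_Q|\le2^{-d-1}\bar p_Q|R|$. Keep only these. Each has $\rho_X(R)\le2\bar p_Q|R|$, and its concentric cube of half the side has mass at least $2^{-d-1}\bar p_Q|R|$.

Let $\varphi_R$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in $R$ and equal to one on this concentric cube. For signs $\epsilon_R$, set

$$f_\rho=\sum_R\epsilon_Ra_Q\varphi_R,\qquad a_Q=c_1(m\bar p_Qh_Q^d)^{-1/2}.$$

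The amplitudes tend to zero. Disjointness of the supports, with interpolation between integer orders, gives

$$\|f_\rho\|_{W_2^r}^2\le C\sum_Q|Q|a_Q^2h_Q^{-2r}\le Cc_1^2m^{-1}\lambda^{-d-2r}I_J=Cc_1^2 .$$

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cma_Q^2\rho_X(R)\le Cc_1^2$. For small $c_1$, all these functions lie in $\mathcal F$, and neighboring laws are within total variation $1/2$.

Average over the signs, as in Assouad's lemma. Every rule then disagrees with $f_c$ at each point of the concentric cubes with probability at least $1/4$. Hence

$$e_m(p)\ge c\sum_Q|Q|\bar p_Qa_Q\ge cm^{-1/2}\lambda^{-d/2}I_J=cI_J^{\frac{d+4r}{2d+4r}}m^{-\frac r{2r+d}}.$$

Let $m\to\infty$ and then $J\to\infty$. ∎

## Appendix E. Proof of Theorem 3

The idea is that a Heaviside network cannot oscillate near the origin without also varying on an outer annulus. The kink of the hinge loss penalizes that variation to first order.

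Index by $i$ the neurons whose threshold lies in $(-1,1)$, and write $H_i(x)=H(\alpha_i\cdot x-b_i)$. The other neurons are constant on $X$, and $1\in\mathcal H$. Put

$$R_i=\sqrt{1-b_i^2},\qquad A=\{1/2<|x|<1\},\qquad w(x)=(1-|x|^2+1/\ell)^{-1/2}.$$

Our choice of thresholds gives $R_i^2\ge1-|b_i|\ge1/\ell$.

**Lemma 4.** For large $\ell$, every $u=a_0+\sum_ia_iH_i$ satisfies

$$\sum_iR_i^da_i^2\le C\ell\int_Au^2,\qquad\sup_Xu^2\le C\ell^d\Big(\int_Xu^2+\log\ell\int_Au^2w\Big).\tag{13}$$

The proof uses diagonal dominance at high frequencies, an idea used on the sphere in [9].

*Proof.* Put $\varrho_{ii'}=\ell\min_\pm(|\alpha_i\pm\alpha_{i'}|+|b_i\pm b_{i'}|)$. By (2), and because $|b_k+b_{k'}|\ge2/\ell$, we have for $i\neq i'$

$$\varrho_{ii'}\ge c,\qquad R_i/R_{i'}\le C\varrho_{ii'}^{1/2}.$$

Packing also gives $\sum_{i'\ne i}\varrho_{ii'}^{-t}\le C_t$ for $t>d$.

In the hyperplane $\alpha_i\cdot x=b_i$, take a disk of radius $R_i/8$ whose center is at distance $3R_i/4$ from $b_i\alpha_i$. Thicken it to a cylinder $V_i$ of half-height $h_i=R_i/(T\ell)$, where $T$ is a large constant. Then $V_i\subset A\cap\{1-|x|^2\le R_i^2\}$.

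Fix $\Psi\in C_c^\infty(-1,1)$ with $\Psi^{(2d-1)}(0)=-1$. Let $\chi_i\ge0$ be a fixed nonzero smooth bump rescaled to the disk and constant in the direction $\alpha_i$. Define

$$\phi_i(x)=\chi_i(x)\,\Psi^{(2d)}\big((\alpha_i\cdot x-b_i)/h_i\big).$$

Then $\int\phi_i=0$ and $v_i:=\int\phi_iH_i\asymp|V_i|\asymp R_i^d/(T\ell)$. We claim that, for $i\ne i'$ and with $C$ independent of $T$,

$$\Big|\int\phi_iH_{i'}\Big|\le C(T\varrho_{ii'})^{-2d}v_i,\qquad\Big|\int\phi_i\phi_{i'}\Big|\le C(T\varrho_{ii'})^{-2d}\sqrt{v_iv_{i'}}.\tag{14}$$

Both integrals vanish unless some point of $X$ is within $1/(T\ell)$ of both hyperplanes. In that case their angle $\vartheta$ satisfies $\varrho_{ii'}\le3\ell\sin\vartheta+2/T$. For large $T$, this gives $\sin\vartheta\ge\varrho_{ii'}/(6\ell)$.

Choose a vector $e$ with $\alpha_i\cdot e=1$, $\alpha_{i'}\cdot e=0$ and $|e|=1/\sin\vartheta$, and integrate by parts $2d$ times along $e$. In the second integral, assume by symmetry that $R_i\le R_{i'}$. The derivatives fall only on the bumps, and each integration gains a factor $Ch_i|e|/R_i\le C/(T\varrho_{ii'})$. This proves (14).

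Let $\beta\in\{d-1,d\}$. By (14) and Schur's test, for large fixed $T$ the matrix $(v_i^{-1}\int\phi_iH_{i'})$ is within $1/2$ of the identity on the sequence space with squared norm $\sum_iR_i^\beta a_i^2$. Hence

$$\sum_iR_i^\beta a_i^2\le C\ell\sum_iR_i^{\beta-d}v_i^{-1}\Big(\int\phi_iu\Big)^2.\tag{15}$$

The second bound in (14) and Schur's test give the Bessel inequality $\sum_iv_i^{-1}(\int\phi_ig)^2\le C\|g\|_2^2$ for every $g\in L^2$. Taking $\beta=d$ and $g=u\mathbf 1_A$ proves the first part of (13).

For $\beta=d-1$, group the indices by $2^{-k-1}<R_i\le2^{-k}$. Only groups with $4^{-k}\ge1/\ell$ occur. Apply the Bessel inequality to each group, with $u$ restricted to $A\cap\{1-|x|^2\le4^{-k}\}$. Summing over $k$ in (15) gives

$$\sum_iR_i^{d-1}a_i^2\le C\ell\int_Au^2w.\tag{16}$$

Finally fix $x\in X$. Comparing $u(x)$ with its values on the points of $X$ within distance $1/\ell$ of $x$ gives

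$$|u(x)|\le C\ell^{d/2}\|u\|_{L^2(X)}+\sum_{|\alpha_i\cdot x-b_i|\le1/\ell}|a_i|.$$

Each direction contributes at most one index to this sum. Fix a line through $0$ and $x$, and let $\vartheta_i$ be its angle with $\mathbb R\alpha_i$. A contributing index has $R_i^2\ge c(1/\ell+\vartheta_i^2)$. By separation, the sum of $R_i^{1-d}$ over these indices is at most $C\ell^{d-1}\log\ell$. Cauchy–Schwarz and (16) finish the proof. ∎

*Proof of (i).* Put $\delta=\ell^{-s/(r+s)}$ and $a=\varepsilon\delta^r\asymp m^{-\gamma}$, where $\varepsilon>0$ is a small constant.

*The distribution.* Place $\asymp\delta^{-d}$ grid cubes of side $\delta$ in $\frac14\mathbb B^d$. On each, put a rescaled copy of a fixed odd smooth bump, with maximum $3a$ and an independent random sign. Call the sum $F$. Then $\int F=0$ and $\|F\|_{W_2^r}\le C\varepsilon$.

A hyperplane meets at most $C\delta^{1-d}$ cubes, and only these contribute to $\int FH_i$. Thus $\mathbf E(\int FH_i)^2\le Ca^2\delta^{d+1}$. Fix signs for which

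$$\sum_i\Big(\int FH_i\Big)^2\le C\ell^da^2\delta^{d+1}.$$

Only indices with $|b_i|\le1/4$ contribute, so Lemma 4 gives

$$\Big|\int Fu\Big|\le Ca(\ell\delta)^s\|u\|_{L^2(A)}=C\varepsilon\|u\|_{L^2(A)}\qquad(u\in\mathcal H).$$

By the Riesz representation theorem, there is $\phi$ with $\|\phi\|_{L^2(A)}\le C\varepsilon$ and $\int Fu=\int_A\phi u$ for all $u\in\mathcal H$.

Choose a smooth $f_0$ with $0\le f_0\le c_0\le1/4$ that vanishes on $\frac14\mathbb B^d$, equals $c_0>0$ on $A$, and has $\|f_0\|_{W_2^r}\le\Lambda/2$. Define

$$f_\rho=f_0+a+F,\qquad p=Z^{-1}\Big(1+\mathbf 1_A\Big(\frac{|\phi|}{c_0}+\frac w{\log\ell}\Big)\Big)\quad\text{on }X,$$

where $Z\in[|X|,C]$ normalizes $p$. Since $\|w\|_2^2\le C\log\ell$, small $\varepsilon$ and large $m$ give $f_\rho\in\mathcal F$ and $\|p\|_2\le D_0$. Also $f_\rho\le-a$ on a set of volume at least $c$. The constant function $1$ therefore has $\operatorname{Ex}(1)\ge ca$.

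*The population inequality.* Let $u_\pm$ be the positive and negative parts of $u$. Put $\Phi(u,1)=u_-$ and $\Phi(u,-1)=u$. Then

$$(1-y(1+u))_+-(1-y)_+\ge\Phi(u,y).$$

For $a\le1/24$,

$$\mathbf E[\Phi(u(x),y)\mid x]=(f_0+a)u_-+\frac{1-f_0-a+F}2u_+-Fu\ge(f_0+a)|u|-Fu.$$

For $u\in\mathcal H$, the definition of $p$ gives $\int Fu\,d\rho_X=Z^{-1}\int_A\phi u\le\int f_0|u|\,d\rho_X$. Hence

$$\mathbf E\Phi(u(x),y)\ge a\|u\|_{L^1_{\rho_X}}\qquad(u\in\mathcal H).\tag{17}$$

*Passage to the sample.* We use an argument from $L^1$ row sampling [21]. By (13),

$$\sup_Xu^2\le\Gamma\|u\|_{L^2_{\rho_X}}^2,\qquad\Gamma=C\ell^d\log^2\ell.$$

The reproducing kernel $k$ of $\mathcal H\subset L^2_{\rho_X}$ therefore satisfies $|k|\le\Gamma$ and $\int k(x',x)^2d\rho_X(x')\le\Gamma$. Outside a null set of $x$, the function $k(\cdot,x)$ is one of at most $(N+1)^d$ functions, one for each cell of the hyperplane arrangement.

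The map $\Phi(\cdot,y)$ is 1-Lipschitz and vanishes at zero. Let $\epsilon_i$ be independent random signs. Symmetrization, contraction, the reproducing formula and Bernstein's inequality give

$$\begin{aligned}\mathbf E\sup_{u\in\mathcal H,\ \|u\|_{L^1_{\rho_X}}\le1}\Big|\frac1m\sum_i\Phi(u(x_i),y_i)-\mathbf E\Phi\Big|&\le4\,\mathbf E\operatorname*{ess\,sup}_x\Big|\frac1m\sum_i\epsilon_ik(x_i,x)\Big|\\&\le C\Big(\sqrt{\frac{\Gamma\log\ell}m}+\frac{\Gamma\log\ell}m\Big).\end{aligned}$$

The right side is $O(\ell^{-r}\log^{3/2}\ell)=o(a)$. By Markov's inequality, the supremum is at most $a/2$ with probability tending to one.

On this event, (17) and the positive homogeneity of $\Phi$ show that the empirical hinge risk of $1+u$ exceeds that of $1$ by at least $\frac a2\|u\|_{L^1_{\rho_X}}$, for all $u\in\mathcal H$. This quantity is positive unless $u\equiv0$. Thus $f_D\equiv1$, which proves (i).

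*Proof of (ii).* Let $\mathcal E(f)=\mathbf E(1-yf(x))_+$. For $|g|\le1$,

$$\mathcal E(g)-\mathcal E(f_c)=\int|f_\rho||g-f_c|\,d\rho_X\ge\operatorname{Ex}(g).$$

Clipping does not increase the hinge loss. The bounded class $\{y\pi f(x):f\in\mathcal H\}$ has VC-subgraph dimension at most $CN$, so its expected uniform deviation is at most $C\sqrt{N/m}$ [19]. Therefore

$$\mathbf E\operatorname{Ex}(f_D)\le\inf_{f\in\mathcal H}\mathcal E(f)-\mathcal E(f_c)+C\sqrt{N/m}.\tag{18}$$

Extend $f_\rho$ to $G\in H^r(\mathbb R^d)$. Let $g$ be the convolution of $\operatorname{sign}G$ with a smooth probability density at scale $\delta=\ell^{-s/(r+s)}$. Then $|g|\le1$ and $\|g\|_{W_2^s(X)}\le C\delta^{-s}$.

If $\operatorname{sign}G(x+v)\ne\operatorname{sign}G(x)$, then

$$|G(x)|\le|\Delta_v^2G_+(x)|+|\Delta_v^2G_-(x)|,$$

where $\Delta_v^2$ is the second forward difference. For $r<3/2$, the Bourdaud–Meyer theorem [22] gives $\|G_\pm\|_{H^r}\le C\|G\|_{H^r}$. Averaging over $v$ yields $\|f_\rho(g-f_c)\|_{L^2(X)}\le C\delta^r$.

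Approximate $g$ by Lemma 1 with smoothness $s$. Since the hinge loss is 1-Lipschitz,

$$\inf_{f\in\mathcal H}\mathcal E(f)-\mathcal E(f_c)\le CD_{\rho_X}\big(\delta^r+(\ell\delta)^{-s}\big)\le CD_{\rho_X}m^{-\gamma}.$$

Finally, $\sqrt{N/m}\le Cm^{-\gamma}$ and $D_{\rho_X}\ge c$, so (18) proves (ii). ∎
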